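\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Prob}{\mathbf{P}}

\title[The least information destroyed by imitation]{Algorithmic Networks:\\ the least information destroyed\\ by imitation of the fittest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Busy Beaver imitation game of Abrah\~ao, Wehmuth and Ziviani, $N$ independent random programs each compute an integer and then repeatedly copy the largest integer held by a neighbor. Those authors study the complexity gained by single nodes and leave open the joint complexity of the population. For optimal programming languages, we determine how much joint complexity must be lost between the first outputs and the final ones, with probability tending to one. Let $\B$ be the Busy Beaver function defined by the tail of the output distribution. Among networks with diffusion density at least a fixed $\tau\in(0,1)$, the least loss is $\B(\lg\lg N-\lg((1-\tau)\ln2)+o(1))$ bits. Among static undirected networks without isolated nodes, run for $t$ rounds with $t\to\infty$ and $t=N^{o(1)}$, it is $\B\big((1+o(1))\lg t\cdot\lg(\lg N/\lg t)\big)$ bits. The second optimum is attained by circulant graphs built from neighborly polytopes. As a by-product, the smallest nontrivial connected graph with a $(t,\le k)$-identifying code has $t^{(1+o(1))\lg k}$ vertices as both $t$ and $k$ grow.
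\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

This article concerns the information content of a population of programs that communicate over a network. Abrah\~ao, Wehmuth and Ziviani \cite{AWZ} introduced a model of such a population, the \emph{Busy Beaver imitation game} (BBIG). Each node runs a random program once, and afterwards it only copies the largest integer it has seen. Their theorems are about the \emph{local} emergent complexity, which compares the networked and isolated outputs of one node at a time. They give a large diffusion density, and in particular a small diameter, as conditions for its average to grow without bound.

The same paper defines a \emph{global} emergent complexity, which compares the joint complexities of all the outputs, and leaves its analysis open \cite[Section 4.1]{AWZ}. The problem is raised again in \cite[Section 4]{AWZ20}, along with that of networks that lose complexity. It asks whether the claimed gain can be extended from the parts to the whole. Two effects compete. An incompressible topology can write information into the pattern of copies, while copying erases some of the integers.

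We show that, for optimal languages, erasure wins, and we find the least amount by which it must win. We measure the \emph{loss} $\Lambda$, the joint complexity of the first outputs minus that of the final outputs. Its negative is the only term of the global emergent complexity that depends on the edges. Section~\ref{secModel} defines the model, the loss and a Busy Beaver function $\B$. Section~\ref{secTransfer} reduces bounds on $\Lambda$ to a covering problem on the network. All bounds on $\Lambda$ stated below hold with probability tending to one.

Section~\ref{secDensity} treats the hypothesis of \cite{AWZ}, a diffusion density bounded away from zero. If the density is at least a fixed $\tau\in(0,1)$, then the least possible loss is
\[
\B\big(\lg\lg N-\lg((1-\tau)\ln 2)+o(1)\big)
\]
(Theorem~\ref{thmDensity}). This exceeds every computable function of $N$. The combinatorial part of the proof is adapted from group testing. We also show that the global emergent complexity does not tend to infinity in probability on any sequence of networks (Proposition~\ref{propNoGlobal}).

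Section~\ref{secStatic} contains the main result. On a static undirected network without isolated nodes, we ask how slowly the loss can grow with the number $t$ of rounds. For $t\to\infty$ and $t=N^{o(1)}$, the answer is
\[
\B\Big((1+o(1))\,\lg t\cdot\lg\frac{\lg N}{\lg t}\Big)
\]
(Theorem~\ref{thmStatic}). The lower bound follows from a volume-growth inequality for graphs whose balls are hard to cover. The matching example is a circulant graph whose generators come from a centrally symmetric neighborly polytope. Section~\ref{secRelated} discusses earlier work, and Section~\ref{secConclusion} concludes. The appendix constructs the generators.

\section{The imitation game and its global complexity}\label{secModel}

\subsection{Definitions on populations and networks}

We write $\lg$ for the binary logarithm, $[N]$ for $\{1,\dots,N\}$, and ``w.h.p.''\ for ``with probability tending to $1$ as $N\to\infty$''. The notation $a\gtrsim b$ means $b=O(a)$. As in \cite{AWZ}, $A(\cdot)$ denotes prefix algorithmic complexity. We use three standard facts \cite{DH}.
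\begin{enumerate}
\item[(F1)] Every nonnegative, lower semicomputable, summable sequence $(m_x)$ satisfies $m_x=O(2^{-A(x)})$.
\item[(F2)] $A(x,y)=A(x)+A(y\mid x,A(x))+O(1)$.
\item[(F3)] Chaitin's $\Omega$ lies in only finitely many members of any computable sequence of rational intervals of finite total length.
\end{enumerate}

\begin{defn}\label{defPop}
Let $\mathbf{L_U}$ be a computably enumerable prefix-free language for a machine $\mathbf U$, and write $\mathbf U(\mathsf p\circ y)$ for the result of program $\mathsf p$ on input $y$. We assume throughout that the language is \emph{optimal}. This means that, if $F(a,y)$ is partial computable with $a$ ranging over a prefix-free set, then each $F(a,\cdot)$ is computed by a program of length at most $|a|+O_F(1)$. Let $\mathbf U'$ return the output of $\mathbf U$ plus one if $\mathbf U$ halts, and $0$ otherwise.

Fix a network input $w$. Each node $v\in[N]$ independently receives a program $\mathsf p_v$, where $\mathsf p$ is drawn with probability proportional to $2^{-|\mathsf p|}$. The \emph{first output} of $v$ is $X_v=\mathbf U'(\mathsf p_v\circ w)$. Its law is denoted by $\mu$, and $\bX=(X_1,\dots,X_N)$.
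\end{defn}

Optimality and (F1) give
\begin{equation}\label{eqMu}
2^{-A(x)}\lesssim\mu(x)\lesssim 2^{-A(x)}\qquad(x\ge1).
\end{equation}

\begin{defn}\label{defNet}
A \emph{network} is a finite sequence of directed graphs on $[N]$, one for each communication round. It is chosen before the programs are drawn, and it need not be computable from $N$. Let $R(u)$ consist of $u$ and all nodes from which a time-respecting path leads to $u$. The \emph{final outputs} of the BBIG are
\[
Z_u=\max_{v\in R(u)}X_v,\qquad \bZ=(Z_1,\dots,Z_N).
\]
The \emph{diffusion density} is $N^{-2}\sum_u|R(u)|$. A \emph{static} network uses the same undirected graph in each of $t$ rounds. In that case $R(u)$ is $\Ball_t(u)$, the set of nodes at distance at most $t$ from $u$.
\end{defn}

The diffusion density is the expected fraction of nodes reached from a uniformly placed source. It is the average singleton diffusion density of \cite{AWZ}, taken over the whole run.

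\begin{note}\label{noteConv}
Three conventions need comment.
\begin{enumerate}
\item The language in \cite{AWZ} is described as a recursive complete code, but Lemma 8.1 there uses optimality. These properties are incompatible, because the Kraft sum of such a code converges at a computable rate. We keep optimality and normalize the probabilities, a variant allowed in \cite{AWZ}.
\item We use one assignment of programs to vertices, which \cite{AWZ} also allows.
\item As in \cite[Lemma 8.6]{AWZ}, every node returns the largest value that reached it. One could instead force a node with a non-halting program to return $0$, while still relaying messages. All our lower bounds hold under that convention with the same proofs. The matching constructions are claimed only for Definition~\ref{defNet}.
\end{enumerate}
\end{note}

\subsection{Discussion on global emergent complexity}

An isolated node in \cite{AWZ} feeds each output back to its own program, and it ends with $0$ if some cycle fails to halt. Let $\bY^{(c)}$ be the vector of isolated outputs after $c$ cycles, so that $\bY^{(1)}=\bX$. The global emergent complexity is
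\begin{equation}\label{eqGlobal}
A(\bZ)-A(\bY^{(c)})=\big[A(\bX)-A(\bY^{(c)})\big]-\big[A(\bX)-A(\bZ)\big].
\end{equation}
The first bracket is the value obtained on a network with no edges. So the second bracket accounts for the whole effect of communication, and it is the quantity we optimize.

\subsection{Definitions on the loss and the Busy Beaver scale}

\begin{defn}
The \emph{loss} of a network is the random variable $\Lambda=A(\bX)-A(\bZ)$.
\end{defn}

\begin{defn}
Let $T(s)=\mu\{x:x>s\}$. For real $n\ge0$, let
\[
\B(n)=\min\{s\in\mathbb N: T(s)\le2^{-n}\}.
\]
\end{defn}

By \eqref{eqMu}, $\B$ is the function $BP'$ of Andreev \cite{And}, up to a bounded shift of the argument. Let $BB(n)$ be the largest integer of prefix complexity at most $n$. Theorem 1 of \cite{And} gives $BB(n-O(1))\le\B(n)\le BB(n+O(\lg n))$. Hence Theorem~\ref{thmStatic} remains true with $BB$ in place of $\B$. The finer Theorem~\ref{thmDensity} needs $\B$ itself.

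\section{From covering to loss}\label{secTransfer}

\subsection{Discussion}

A value disappears when every node that hears it also hears a larger one. The tail of $\mu$ is so heavy that one large erased value outweighs everything the topology can contribute. The loss is therefore governed by how far into the tail erasure reaches, which is a combinatorial property of the sets $R(u)$.

\subsection{Definitions}

\begin{defn}
A set $C$ of nodes \emph{covers} a node $v\notin C$ if every $R(u)$ containing $v$ meets $C$. For a static network, this says that $\Ball_t(v)\subseteq\bigcup_{x\in C}\Ball_t(x)$.
\end{defn}

\begin{defn}
Consider a sequence of networks indexed by $N$, and positive numbers $p=p(N)$ and $q=q(N)$.
\begin{enumerate}
\item Let $H$ contain each node independently with probability $q$. The sequence is \emph{$q$-preserving} if w.h.p.\ no $v\in H$ is covered by $H\setminus\{v\}$.
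\item Independently color each node red with probability $p$, blue with probability $p'$, or not at all. The sequence is \emph{$p$-erasing} if, for some $p'=o(p)$, w.h.p.\ the red nodes cover some blue node.
\end{enumerate}
\end{defn}

\subsection{Lemmas}

The first lemma collects stability properties of the tail $T$. They are essentially known (see Section~\ref{secRelated}), and we include a proof for completeness.

\begin{lemma}\label{lemTail}
Let $f:\mathbb N\to\mathbb N$ be computable. Then:
\begin{enumerate}
\item[(a)] $\B(n)>f(n)$ for all large integers $n$;
\item[(b)] $T(f(s))\ge(1-o(1))\,T(s)$ as $s\to\infty$;
\item[(c)] $T(\B(n))=(1-o(1))\,2^{-n}$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $T(f(n))\ge\mu(f(n)+1)\gtrsim n^{-2}$.

For (b), we first show that
\begin{equation}\label{eqAtom}
2^{-A(x)}=o(T(x)).
\end{equation}
Enumerate the halting programs of the prefix machine that defines $A$. Let the $j$th have length $\ell_j$ and output $x_j$, and put $\Omega_s=\sum_{j\le s}2^{-\ell_j}$. By (F1) and \eqref{eqMu}, $2^{-\ell_j}\lesssim\mu(j)$, so $\Omega-\Omega_s\lesssim T(s)$. For any fixed integer $L$, the intervals $(\Omega_{x_j},\Omega_{x_j}+L2^{-\ell_j})$ have total length at most $L$. By (F3), $L2^{-A(x)}\le\Omega-\Omega_x$ for all but finitely many $x$. This proves \eqref{eqAtom}.

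We may assume that $f$ is increasing and $f(s)>s$. Let $s_0=0$ and $s_{i+1}=f(s_i)$. The sums of $2^{-A(x)}$ over $s_i<x\le s_{i+2}$ form a lower semicomputable summable sequence in $i$. Therefore
\[
T(s_i)-T(s_{i+2})\lesssim2^{-A(i)}\lesssim2^{-A(s_{i+2})}=o(T(s_{i+2})).
\]
If $s_i\le s<s_{i+1}$, then $f(s)\le s_{i+2}$, so $T(s)-T(f(s))=o(T(s))$.

For (c), note that $T(s)\le2^{-n}<T(s-1)$ for $s=\B(n)$, and apply (b) to the successor function.
\end{proof}

In particular, for large $N$,
\begin{equation}\label{eqBig}
\B(n)\ge N^2\quad\text{whenever } n\ge\tfrac13\lg\lg N .
\end{equation}

We also need a supply of incompressible values. For $y\ge1$, let
\[
I_y=\{x: 2^{4y}\le x<2^{4y+1},\ A(x)\ge4y-1\}.
\]
By counting, $|I_y|\ge2^{4y-1}$. Each $x\in I_y$ has $A(x)\le A(y)+4y+O(1)$. Hence
\begin{equation}\label{eqBlock}
\mu(I_y)\gtrsim\mu(y).
\end{equation}

\begin{lemma}\label{lemTransfer}
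Suppose that $p,q\le(\lg N)^{-1/2}$ for large $N$.
\begin{enumerate}
\item[(a)] A $q$-preserving sequence has $\Lambda\le\B(\lg(1/q))$ w.h.p.
\item[(b)] A $p$-erasing sequence has $\Lambda\ge\B(\lg(1/p)-\eta)$ w.h.p., for each fixed $\eta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s=\B(\lg(1/q))$ and $H=\{v:X_v>s\}$. Nodes belong to $H$ independently with probability at most $q$, and shrinking $H$ cannot create a covered member. So w.h.p.\ each $v\in H$ is the only member of $H$ in some $R(u)$, and then $X_v=Z_u$. To recover $\bX$ from $\bZ$, it suffices to give for each $v$ either such an index $u$ or the value $X_v\le s$. Thus $\Lambda\le O(N\lg(Ns))$, which is at most $s$ by \eqref{eqBig}.

(b) Put $n=\lg(1/p)-\eta$, $s=\B(n)$ and $s'=\B(n+\eta/2)$. Color $v$ blue if $X_v\in I_y$ for some $s<y\le s'$, and red if $X_v>2^{4s'+1}$. Every red value exceeds every blue value. By Lemma~\ref{lemTail} and \eqref{eqBlock},
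\[
\Prob[v\text{ is red}]=(1-o(1))2^{\eta/2}p,\qquad
\Prob[v\text{ is blue}]\gtrsim T(s)-T(s')\gtrsim p,
\]
where the last constant depends on $\eta$. For large $N$ these probabilities exceed $p$ and $p'$. Uncoloring nodes at random reduces them to exactly $p$ and $p'$. So w.h.p.\ the red nodes cover some blue node.

Let $\bZ^{v}$ be the vector of final outputs when $X_v$ is replaced by $1$. It is independent of $X_v$. Given $\bZ^v$, fewer than $2^{2s}$ integers $x$ satisfy $A(x\mid\bZ^v,A(\bZ^v))<2s$. Each blue value has probability $O(2^{-4s})$ by \eqref{eqMu}. Hence, except with probability $O(N2^{-2s})=o(1)$, every blue node $v$ satisfies
\[
A(X_v\mid\bZ^v,A(\bZ^v))\ge2s .
\]
If a blue node $v$ is covered by the red nodes, then $\bZ=\bZ^v$. The pair $(\bZ,X_v)$ can be computed from $\bX$ and $N+1$ indices in $[N]$. By (F2),
\[
A(\bZ)+2s\le A(\bZ,X_v)+O(1)\le A(\bX)+O(N\lg N).
\]
Together with \eqref{eqBig}, this gives $\Lambda\ge s$.
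\end{proof}

\section{Loss from a positive diffusion density}\label{secDensity}

Theorem 8.2 of \cite{AWZ} requires a diffusion density bounded away from zero, and Corollary 9.1 there has density one. We determine the least loss in both cases. The sets $R(u)$ can be regarded as pooled tests, so that a covered node is a ``totally disguised'' item in the sense of group testing \cite{Ald}. The proof of (a) below adapts the converse of \cite{Ald,CGHL,BPS}, and the design in (b) is that of \cite{JAS}.

\subsection{Theorem}

\begin{thm}[Least loss at a given diffusion density]\label{thmDensity}
Fix $0<\tau<1$ and $\epsilon>0$, and let $n_\tau=\lg\lg N-\lg((1-\tau)\ln2)$.
\begin{enumerate}
\item[(a)] Every sequence of networks with diffusion density at least $\tau$ has $\Lambda\ge\B(n_\tau-\epsilon)$ w.h.p.
\item[(b)] Some sequence of one-round networks with diffusion density at least $\tau$ has $\Lambda\le\B(n_\tau+\epsilon)$ w.h.p.
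\end{enumerate}
\end{thm}

\begin{proof}
Note that $2^{-n_\tau}=(1-\tau)(\ln2)^2/\ln N$. Fix $0<\delta<1$, and put
\[
p=(1+\delta)2^{-n_\tau},\qquad p'=p^2,\qquad q=(1-\delta)2^{-n_\tau}.
\]
We show that every sequence in (a) is $p$-erasing and that some sequence in (b) is $q$-preserving. Lemma~\ref{lemTransfer}, with $\delta$ and $\eta$ small, then gives the theorem.

(a) Let $L=\lceil(\ln N)^3\rceil$. Call $u$ \emph{small} if $|R(u)|\le L$. Since $Ne^{-pL}\to0$, w.h.p.\ every other $R(u)$ contains a red node. The density assumption implies that at most $(1-\tau)N+L$ nodes are small.

Call $v$ \emph{popular} if $v\in R(u)$ for more than $L^2$ small nodes $u$. At most $N/L$ nodes are popular. For small $u$, let $R'(u)$ be $R(u)$ without its popular nodes. Let $N_1$ and $N_2$ count the small $u$ with $|R'(u)|=1$ and $|R'(u)|\ge2$, respectively. Let $W$ be the set of non-popular nodes that lie in no singleton $R'(u)$. Then $|W|\ge N-N/L-N_1\ge(\tau-o(1))N$, and for large $N$,
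\begin{equation}\label{eqRatio}
\frac{N_2}{|W|}\le\frac{(1-\tau)N+L-N_1}{N-N/L-N_1}\le\frac{(1-\tau)N+L}{N-N/L}=1-\tau+o(1).
\end{equation}

For $v\in W$, let $E_v$ be the event that $v$ is blue and every $R'(u)$ containing $v$ has a red node. Increasing events in independent variables are positively correlated (Harris's inequality \cite{AS}). Hence $\Prob[E_v]\ge p'e^{-g(v)}$, where
\[
g(v)=-\sum_{u:\,v\in R'(u)}\ln\big(1-(1-p)^{|R'(u)|-1}\big).
\]
Consider a set $R'(u)$ of size $b\ge2$, and put $y=(1-p)^{b-1}$. Then $b-1\le p^{-1}\ln(1/y)$ and $1-y\ge p$. The function $\ln y\,\ln(1-y)$ has maximum $(\ln2)^2$ on $(0,1)$. So this set contributes at most
\[
-b\ln(1-y)\le(\ln2)^2/p+\ln(1/p)
\]
to $\sum_{v\in W}g(v)$. By \eqref{eqRatio}, the mean of $g$ on $W$ is at most $(1+o(1))\ln N/(1+\delta)$. By Markov's inequality, $\gtrsim N$ nodes of $W$ have $g(v)\le\ln N/(1+\delta/2)$.

The event $E_v$ depends only on the colors in
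\[
D(v)=\{v\}\cup\bigcup\{R'(u):v\in R'(u)\}.
\]
For non-popular nodes, $|D(v)|\le L^3$, and $x\in D(v)$ if and only if $v\in D(x)$. So $D(v)$ meets $D(v')$ for at most $L^6$ nodes $v'$. A greedy choice now gives $\gtrsim N/L^6$ independent events $E_v$, each of probability at least $p^2N^{-1/(1+\delta/2)}$. The sum of their probabilities tends to infinity, so w.h.p.\ one of them occurs. The corresponding blue node is covered by the red nodes.

(b) Let $\lceil\tau N\rceil$ nodes receive from every node, which makes the density at least $\tau$. Call the other $N'$ nodes \emph{stores}. Let every node also send to $\lceil\lg N\rceil$ stores, chosen independently and uniformly with repetition.

W.h.p.\ $|H|\le(1+\delta)qN$. Fix such a set $H$ and a node $v\in H$. The other members of $H$ make at most $(1-\delta^2+o(1))N'\ln2$ choices. The expected number of stores they miss is therefore at least $(2^{-1+\delta^2}-o(1))N'$. Each choice changes this number by at most one, and $|H|=o(N)$. By Azuma's inequality \cite{AS}, except with probability $e^{-\beta N}$ for some constant $\beta>0$, at least $N'/2$ stores are missed and lie outside $H$.

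If $v$ chooses one of these stores $u$, then $R(u)\cap H=\{v\}$. So $v$ is covered by $H\setminus\{v\}$ with probability at most $e^{-\beta N}+1/N$. Summing over $v\in H$ gives $o(1)$. For each $N$, some fixed outcome of the choices does at least as well as the average. These outcomes form a $q$-preserving sequence.
\end{proof}

\subsection{Corollary}

\begin{cor}[Complete diffusion]\label{corComplete}
Suppose that $R(u)=[N]$ for all $u$. If $\omega=\omega(N)\to\infty$ and $\omega\le\frac12\lg N$, then $\B(\lg N-\omega)\le\Lambda\le\B(\lg N+\omega)$ w.h.p.
\end{cor}

\begin{proof}
For $q=2^{-\omega}/N$, the set $H$ is empty w.h.p. For $p=2^{\omega-1}/N$ and $p'=2^{\omega/2}/N$, both colors occur w.h.p., and any red node covers any blue one. Apply Lemma~\ref{lemTransfer} with $\eta=1$.
\end{proof}

\subsection{Proposition}

The first bracket in \eqref{eqGlobal} does not restore open-endedness, whatever the network.

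\begin{prop}\label{propNoGlobal}
There is $\theta>0$ such that, for all large $N$, every network on $N$ nodes and every $c\ge2$,
\[
\Prob\big[A(\bZ)-A(\bY^{(c)})\le-\B(\lg N)\big]\ge\theta .
\]
\end{prop}

\begin{proof}
Let $s=\B(\lg N)$, so that $NT(s)\to1$. Fix a positive integer $x_0\ne w$. By optimality, for each positive $x\ne w$ there is a program of length at most $A(x)+O(1)$ for which $\mathbf U'$ returns $x_0$ on input $w$ and $x$ on every other input. Call a node \emph{late} if its successive isolated outputs are $x_0,x,x,\dots$ for some $x$ with $A(x)\ge4s$. Summing \eqref{eqBlock} over $y>s$ shows that a node is late with probability $\lambda\gtrsim T(s)$.

The probability that no first output exceeds $s$ and some node is late equals
\[
(1-T(s))^N-(1-T(s)-\lambda)^N,
\]
which is bounded away from zero. On this event, \eqref{eqBig} gives $A(\bZ)=O(N\lg s)\le s$ and $A(\bY^{(c)})\ge4s-O(\lg N)\ge2s$.
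\end{proof}

\begin{note}
On the same event, the local average $\frac1N\sum_v\big(A(Z_v)-A(Y^{(c)}_v)\big)$ is at most $O(\lg s)-4s/N<0$. So, for optimal languages, the local conclusions of \cite{AWZ} cannot be read as divergence in probability of this average. The difficulty lies in Lemma 8.4 there, which compares two infinite limits and does not bound the average for finite $N$. We use the model of \cite{AWZ} but none of its theorems.
\end{note}

\section{Loss on static networks}\label{secStatic}

\subsection{Discussion on covering balls}

A time-varying network can stop communicating, but a static one erases more values as time passes. To keep the loss small after $t$ rounds, a graph needs two properties. Its balls of radius $t$ must be small, so that large values rarely meet. They must also be hard to cover, since among $N$ nodes even unlikely local configurations occur. A cycle has small balls, but the two neighbors of a node cover it. A regular graph of large degree and girth has balls that are hard to cover, but they grow exponentially with $t$.

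The next lemmas find the best compromise. Resisting $k$ other balls costs a factor of about $k$ in volume each time the radius doubles, and this cost suffices.

\subsection{Lemmas}

\begin{lemma}[Small balls contain a covered node]\label{lemGrowth}
For every $0<\epsilon<1$ there is $k_0$ such that the following holds for all integers $k,\rho\ge k_0$. Let $u$ be a node of a graph without isolated nodes, and suppose that
\[
|\Ball_\rho(u)|<\rho^{(1-\epsilon)\lg k}.
\]
Then there are $v\in\Ball_\rho(u)$ and $C\subseteq\Ball_\rho(u)\setminus\{v\}$, with $|C|\le k$, such that $\Ball_t(v)\subseteq\bigcup_{x\in C}\Ball_t(x)$ for every $t\ge\rho$.
\end{lemma}

\begin{proof}
If the last inclusion holds for one radius, it holds for all larger radii. Suppose that no pair $(v,C)$ as in the statement exists, and let $V=|\Ball_\rho(u)|$.

Fix an integer $h\ge1$ with $(1-\epsilon/2)/\lg(2+2^{-h})>1-\epsilon$. Let $\theta=k^{-(1-\epsilon/2)}$. For $k_0$ large,
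\begin{equation}\label{eqTheta}
e^{-\theta k/2}\le\theta^{h+1}/2 .
\end{equation}
Define radii by $\rho_j=0$ for $j\le0$ and
\[
\rho_{j+1}=2\rho_j+1+\rho_{j-h}\qquad(j\ge0).
\]
The numbers $\rho_j+1$ at least double at each step, so $\rho_{j-h}\le2^{-h}(\rho_j+1)$. It follows that $\rho_j+1\le(2+2^{-h})^j$ for $j\ge0$.

\emph{Claim.} Whenever $\rho_j\le\rho$, there is $D_j\subseteq\Ball_\rho(u)$ with $|D_j|\le\theta^jV$ such that every node of $\Ball_{\rho-\rho_j}(u)$ is within distance $\rho_j$ of $D_j$.

For $j\le0$, take $D_j=\Ball_\rho(u)$. Now let $j\ge0$ and $\rho_{j+1}\le\rho$, and assume the claim up to $j$. Put
\[
D'=D_{j-h}\cap\Ball_{\rho-2\rho_j-1}(u).
\]
Each node of $\Ball_{\rho-\rho_{j+1}}(u)$ is within $\rho_{j-h}$ of a node of $D_{j-h}$. By the triangle inequality, that node belongs to $D'$.

For $v\in D'$, let $C_v=D_j\cap\Ball_{2\rho_j+1}(v)$. Since $\Ball_{\rho_j+1}(v)\subseteq\Ball_{\rho-\rho_j}(u)$, the balls of radius $\rho_j$ around $C_v$ contain $\Ball_{\rho_j+1}(v)$ in their union. If $v\in C_v$, replace $v$ by one of its neighbors, which lies in $\Ball_\rho(u)$. The resulting set avoids $v$, and the union of its balls of radius $\rho_j+1\le\rho$ contains $\Ball_{\rho_j+1}(v)$. Our supposition therefore forces $|C_v|>k$.

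Select each node of $D_j$ independently with probability $\theta/2$. Then add every $v\in D'$ for which no node of $C_v$ was selected. Every node of $D'$ is within $2\rho_j+1$ of the set obtained, so every node of $\Ball_{\rho-\rho_{j+1}}(u)$ is within $\rho_{j+1}$ of it. By \eqref{eqTheta}, its expected size is at most
\[
\tfrac12\theta^{j+1}V+e^{-\theta k/2}\theta^{j-h}V\le\theta^{j+1}V .
\]
Some outcome can thus serve as $D_{j+1}$, which proves the claim.

Take $J=\lfloor\lg\rho/\lg(2+2^{-h})\rfloor$. Then $\rho_J\le\rho$, and $D_J$ is nonempty because $u$ is within $\rho_J$ of it. For $k_0$ large,
\[
V\ge\theta^{-J}=k^{(1-\epsilon/2)J}\ge k^{(1-\epsilon)\lg\rho}=\rho^{(1-\epsilon)\lg k}.
\]
This contradicts the hypothesis.
\end{proof}

For the opposite bound we use a Cayley graph of a lattice. Given $S\subseteq\mathbb Z^d$ and $s\in S$, an \emph{$s$-sum} is a finite sum $\sum_l(s-x_l)$ with all $x_l\in S\cup\{0\}$.

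\begin{lemma}[Generators with nearly disjoint cones]\label{lemLattice}
For every $\epsilon>0$ there is an integer $M$ with the following property. For each $k\ge2$ there are $d\le(1+\epsilon)\lg k+M$ and a nonempty set $S=-S\subseteq\{-M,\dots,M\}^d\setminus\{0\}$ such that:
\begin{enumerate}
\item[(i)] an $s$-sum is zero only if all its $x_l$ equal $s$;
\item[(ii)] each nonzero vector is an $s$-sum for fewer than $|S|/k$ elements $s\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}[Main idea of the proof]
In a centrally symmetric $2$-neighborly polytope, a direction lies in the tangent cones of at most two vertices. Novik \cite{Nov} constructs such polytopes with $2^{m-1}+2$ vertices in dimension $m$. We need integer coordinates bounded independently of $k$, so we fix $m$ and use the vertices as the alphabet of a long code. An $s$-sum then almost determines the letters of $s$ in those blocks where the sum is nonzero. A few extra coordinates per block reveal most of the other letters, and the code determines the rest. The complete proof is in the appendix.
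\end{proof}

\begin{lemma}[Circulant graphs]\label{lemCirculant}
Let $\epsilon,M,k,d$ be as in Lemma~\ref{lemLattice}, let $t\ge1$, and put $V=(4tM+1)^{d+1}$. For every $N\ge V$ there is a connected circulant graph on $N$ nodes in which:
\begin{enumerate}
\item[(a)] every ball of radius $2t$ has at most $V$ nodes;
\item[(b)] no ball of radius $t$ lies in the union of at most $k$ balls of radius $t$ with other centers.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=4tM+1$, and define a homomorphism $\varphi:\mathbb Z\times\mathbb Z^d\to\mathbb Z_N$ by $\varphi(e,y)=e+\sum_{i=1}^dy_iL^i$. It is injective on the box $Q=\{-2tM,\dots,2tM\}^{d+1}$, because the same formula maps $Q$ onto $V$ consecutive integers.

Join each $v\in\mathbb Z_N$ to $v\pm1$ and to $v+\varphi(0,s)$ for all $s\in S$. This graph is undirected and connected. By symmetry it suffices to consider balls around $0$. Part (a) follows from $\Ball_{2t}(0)\subseteq\varphi(Q)$.

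For $s\in S$, the node $u_s=\varphi(0,ts)$ lies in $\Ball_t(0)$. Suppose that a node $x\ne0$ is within distance $t$ of $u_s$. Follow a path from $u_s$ to $x$, padded with idle steps to length $t$. This gives
\[
x=\varphi(e,y),\qquad y=\sum_{l=1}^t(s-x_l),\qquad(e,y)\in Q,
\]
where $x_l=0$ for idle steps and steps $\pm1$, and $x_l\in S$ for the other steps. If $y=0$, then all $x_l=s$ by (i), so $e=0$ and $x=0$. Hence $y\neq0$. Also, $x$ determines $y$, since $\varphi$ is injective on $Q$. By (ii), $u_s\in\Ball_t(x)$ for fewer than $|S|/k$ elements $s$. So $k$ such balls cannot contain all the nodes $u_s$.
\end{proof}

\subsection{Theorem}

\begin{thm}[Least loss after $t$ rounds]\label{thmStatic}
Let $t=t(N)$ be integers with $t\to\infty$ and $t=N^{o(1)}$. Fix $0<\epsilon<1$, and let
\[
n_t=\lg t\cdot\lg\frac{\lg N}{\lg t}.
\]
\begin{enumerate}
\item[(a)] Every sequence of static networks without isolated nodes, run for $t$ rounds, has $\Lambda\ge\B((1-\epsilon)n_t)$ w.h.p.
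\item[(b)] Some sequence of connected circulant graphs, run for $t$ rounds, has $\Lambda\le\B((1+\epsilon)n_t)$ w.h.p.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\kappa=\lg N/\lg t$, which tends to infinity. Then
\begin{equation}\label{eqRange}
\lg\lg N=\lg\kappa+\lg\lg t=o(n_t),\qquad n_t=\frac{\lg\kappa}{\kappa}\lg N=o(\lg N).
\end{equation}
By the first relation, the numbers $p$ and $q$ chosen below meet the size condition of Lemma~\ref{lemTransfer}.

(a) Put $\delta=\epsilon/4$ and
\[
k=\lfloor\kappa^{1-\delta}\rfloor,\quad\rho=\lfloor t/2\rfloor,\quad K=\rho^{(1-\delta)\lg k},\quad p=\frac{2\ln K}{K},\quad p'=p^2 .
\]
Both $\lg K$ and $\lg(1/p)$ equal $((1-\delta)^2+o(1))n_t$. By Lemma~\ref{lemTransfer}(b), it suffices to show that the sequence is $p$-erasing. By \eqref{eqRange}, $K^{k+5}=N^{o(1)}$. Let $b_u=|\Ball_t(u)|$ and $W=\{u:b_u<K\}$. For each $N$, one of the following cases applies.

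\emph{Case 1: $|W|\le N/K^2$.} A blue node that is not covered by the red nodes lies in a ball of radius $t$ with no red node. The function $be^{-pb}$ decreases for $b\ge K$. So the expected number of uncovered blue nodes is at most
\[
p'\sum_ub_u(1-p)^{b_u-1}\le p'\big(K|W|+eNKe^{-pK}\big)=O(p'N/K).
\]
Since $p'N\to\infty$, w.h.p.\ there are at least $p'N/2$ blue nodes. By Markov's inequality, w.h.p.\ one of them is covered.

\emph{Case 2: $|W|>N/K^2$.} Greedily choose at least $N/K^3$ nodes of $W$ at pairwise distances greater than $t$. Their balls of radius $\rho$ are disjoint, and each has fewer than $K$ nodes. By Lemma~\ref{lemGrowth}, applied with $\delta$, each of these balls contains a node $v$ and a set $C$ of at most $k$ nodes that covers $v$. The probability that $v$ is blue and all of $C$ is red is at least $p^{k+2}\ge K^{-k-2}$. These events are independent for different balls. Since $NK^{-k-5}\to\infty$, w.h.p.\ one of them occurs.

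(b) Apply Lemma~\ref{lemCirculant} with $\epsilon/2$ and $k=\lceil\kappa\rceil$. Then
\[
\lg(tV)\le(1+\epsilon/2+o(1))\,n_t .
\]
For large $N$ we thus have $V\le N$ by \eqref{eqRange}, and $q=2^{-(1+\epsilon)n_t}$ satisfies $Vq\le1/t$.

Only nodes of $\Ball_{2t}(v)$ have balls of radius $t$ that meet $\Ball_t(v)$. So if $H\setminus\{v\}$ covers $v$, then $H$ has at least $k+1$ nodes in $\Ball_{2t}(v)$. This has probability at most
\[
(Vq)^{k+1}\le t^{-\kappa-1}=\frac1{tN}.
\]
A union bound over $v$ shows that the sequence is $q$-preserving. Lemma~\ref{lemTransfer}(a) completes the proof.
\end{proof}

For $t=\Theta(\lg N)$, the time scale of the small-diameter result in \cite{AWZ}, the least loss is therefore $\B((1+o(1))(\lg\lg N)^2)$. A graph whose diameter is at most $t$ loses far more, by Corollary~\ref{corComplete}.

\subsection{Corollary}

A graph admits a \emph{$(t,\le k)$-identifying code} exactly when distinct sets of at most $k$ vertices have distinct unions of balls of radius $t$.

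\begin{cor}\label{corCodes}
Let $F(t,k)$ be the least order of a connected graph, with at least two vertices, that admits a $(t,\le k)$-identifying code. Then $F(t,k)=t^{(1+o(1))\lg k}$ as $\min(t,k)\to\infty$.
\end{cor}

\begin{proof}
In such a graph no set $C$ of at most $k-1$ vertices covers a vertex $v$, since $C$ and $C\cup\{v\}$ would have the same union of balls. Lemma~\ref{lemGrowth}, with $\rho=t$ and $k-1$ in place of $k$, gives the lower bound. For the upper bound, take the graph of Lemma~\ref{lemCirculant} with $N=V$. Of two distinct sets of at most $k$ vertices, one has a vertex outside the other. By part (b) of that lemma, their unions of balls differ.
\end{proof}

\section{Related Work and Future Research}\label{secRelated}

The model and the question come from \cite{AWZ}. The local bounds of that paper are adapted to epidemic spreading in \cite{AWZ18} and surveyed in \cite{AWZ20}, where the global problem is still described as open. A different, cooperative protocol is studied in \cite{ADWDZ}. We know of no earlier determination of the joint complexity lost in the BBIG.

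The scale $\B$ is taken from Andreev \cite{And}. The interval test in Lemma~\ref{lemTail} is in the style of Ku\v cera and Slaman \cite{KS}. Barmpalias and Lewis-Pye \cite{BLP} prove stronger regularity for approximations to $\Omega$, and Vovk \cite{Vovk} uses related stability properties of the universal tail.

The constant $(\ln2)^2$ in the proof of Theorem~\ref{thmDensity}, and the method that produces it, belong to group testing. Aldridge \cite{Ald} introduced the averaging argument for disguised items. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} extracted many independent disguised items, and Bay, Price and Scarlett \cite{BPS} covered the range of densities used here. Our contribution to that theorem is the reduction from joint algorithmic complexity, which preserves the constant.

Theorem~\ref{thmStatic} does not follow from those results, because its tests must be the balls of one graph. Lemma~\ref{lemGrowth} iterates the alteration argument for dominating sets \cite{AS}, with an auxiliary finer net as in Rogers's covering argument \cite{Rog}. The relation between disjoint cones, antipodality and neighborliness goes back to \cite{DG,LN}. Novik's polytopes \cite{Nov} are based on the acute sets of Gerencs\'er and Harangi \cite{GH}. In the appendix, the extra coordinates on a circle were suggested by Zakharov's construction \cite{Zak}, and the sparse graph between blocks by distance amplification for codes \cite{ABNNR}.

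For identifying codes, some small cases of Corollary~\ref{corCodes}'s function are known exactly, such as $F(t,1)=2t+1$ \cite{CHHL} and $F(1,2)=7$ \cite{GJLR}. We know of no earlier determination of its exponent when both parameters grow.

Three cases are not settled here: static networks with bounded $t\ge2$, static networks with $t$ a fixed power of $N$, and static directed networks. In the last case, the proof of Lemma~\ref{lemGrowth} does not apply because it uses the symmetry of distance.

\section{Conclusion}\label{secConclusion}

For optimal languages, emergent open-endedness in the BBIG cannot be extended to the joint complexity of the population. Under the diffusion hypothesis of \cite{AWZ}, imitation w.h.p.\ destroys more bits than any computable function of $N$. The topology still has a large effect on how many. The argument of $\B$ is about $\lg N$ for complete diffusion, and at best about $\lg\lg N$ at a fixed density strictly between zero and one. For static networks without isolated nodes, with $t\to\infty$ and $t=N^{o(1)}$, its least value is asymptotic to $\lg t\cdot\lg(\lg N/\lg t)$.

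\appendix

\section{Lemma \ref{lemLattice} Extended}

We use the following result \cite[Theorem 1]{Nov}. For every $m\ge3$ there is a polytope $P=-P$ in $\mathbb R^m$ with $2^{m-1}+2$ vertices, in which any two vertices $a,b$ with $b\ne\pm a$ span an edge.

\begin{proof}[Proof of Lemma~\ref{lemLattice}]
Choose $0<\delta<1$ with $(1-\delta)(1+\epsilon)>1$, and let $D=\lceil2/\delta^2\rceil$. Then choose $m$ so large that
\[
\gamma:=(1-\delta)(m-1)-2\ge\frac{m+2+2D}{1+\epsilon}.
\]
These constants depend only on $\epsilon$. Given $k$, let $n=\lfloor(\lg k)/\gamma\rfloor+1$, so that $2^{\gamma n}>k$.

\medskip\noindent\emph{Step 1: the alphabet.}
Let $\Sigma$ be the vertex set of the polytope $P$ above. Each vertex or edge is exposed by a linear functional that is strictly smaller on all other vertices. After a small symmetric perturbation of $\Sigma$, a nearby functional exposes the perturbed vertex or edge. So we may assume that $\Sigma$ is rational and, after scaling, that $\Sigma\subseteq\mathbb Z^m$.

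Consider a sum $y=\sum_l(a-a_l)$ with $a\in\Sigma$ and all $a_l\in\Sigma\cup\{0\}$. We need two properties.
\begin{enumerate}
\item[(P1)] If $y=0$, then every $a_l$ equals $a$.
\item[(P2)] A given $y\ne0$ arises in this way for at most two vertices $a$.
\end{enumerate}
For (P1), apply a functional that exposes $a$.

For (P2), suppose that $y$ arises for both $a$ and $b\ne a$. For small $\lambda>0$, the points $a-\lambda y$ and $b-\lambda y$ lie in $P$, and hence so does $-b+\lambda y$. The points $a-\lambda y$ and $-b+\lambda y$ have midpoint $(a-b)/2$. If $b=-a$, this writes the vertex $a$ as the midpoint of two distinct points of $P$, which is impossible. So $[a,-b]$ is an edge. It contains the midpoint, and therefore both points. Thus this edge leaves $a$ in the direction $-y$. At most one edge does so, which determines $b$.

Choose an injective map $\pi:\Sigma\to\mathbb Z^2$, with $\pi(-a)=-\pi(a)$, whose image lies on a circle centered at $0$. Such a map is obtained by scaling rational points of the unit circle. Every point of $\pi(\Sigma)$ is exposed, so (P1) also holds for $\pi(\Sigma)$. Let $\iota:\Sigma\to\{1,\dots,|\Sigma|/2\}$ number the pairs $\{a,-a\}$. Put $\pi(0)=0$ and $\iota(0)=0$.

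\medskip\noindent\emph{Step 2: the code.}
Let $\mathcal K\subseteq\Sigma^n$ be maximal subject to two conditions: $\mathcal K=-\mathcal K$, and distinct words of $\mathcal K$ differ in at least $\delta n$ places. A word and its negative differ in all places. So, by maximality, every word differs from some codeword in fewer than $\delta n$ places. At most $2^n|\Sigma|^{\delta n}$ words are that close to a given codeword. Therefore
\begin{equation}\label{eqCode}
|\mathcal K|\ge2^{-n}|\Sigma|^{(1-\delta)n}\ge2^{n}2^{\gamma n}>2^nk .
\end{equation}

\medskip\noindent\emph{Step 3: links between blocks.}
For each $j\in[n]$ we choose a list $\Gamma(j)$ of $D$ elements of $[n]$ so that the following holds.
\begin{enumerate}
\item[(P3)] If $I\subseteq[n]$ and $|I|\ge\delta n$, then fewer than $\delta n$ of the lists $\Gamma(j)$ avoid $I$.
\end{enumerate}
Choose all entries independently and uniformly. A union bound over $I$ and over the set of offending indices $j$ shows that (P3) fails with probability at most $4^n(1-\delta)^{D\delta n}\le(4e^{-2})^n<1$. So such lists exist.

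\medskip\noindent\emph{Step 4: the generators.}
For $z\in\mathcal K\cup\{0\}$, define
\[
\Phi(z)=\Big((z_i)_{i\in[n]},\ (\pi(z_i))_{i\in[n]},\ \big(\iota(z_j)\,\pi(z_i)\big)_{j\in[n],\,i\in\Gamma(j)}\Big)\in\mathbb Z^d .
\]
Here
\[
d=n(m+2+2D)\le(1+\epsilon)\lg k+(m+2+2D).
\]
The map $\Phi$ is injective and odd. Its coordinates are bounded in terms of $\Sigma$, $\pi$ and $\iota$, which depend only on $\epsilon$. Let $M$ be an integer exceeding both this bound and $m+2+2D$, and let $S=\Phi(\mathcal K)$. Property (i) follows from (P1), applied to each of the first $n$ blocks.

\medskip\noindent\emph{Step 5: decoding.}
Fix $y\ne0$. Denote its blocks in the three groups by $y_i$, $y'_i$ and $y''_{j,i}$, and let $I=\{i:y_i\ne0\}$. We count the $z\in\mathcal K$ for which
\[
y=\sum_l\big(\Phi(z)-\Phi(z^l)\big)\qquad\text{with all } z^l\in\mathcal K\cup\{0\}.
\]
Consider such a representation. By (P1), $i\in I$ exactly when some $z^l_i$ differs from $z_i$. The same condition is equivalent to $y_i'\ne0$. Since $y\ne0$, some word $z^l$ differs from $z$, and it does so in at least $\delta n$ places. Hence $|I|\ge\delta n$.

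The places fall into three classes, which depend only on $y$.
\begin{enumerate}
\item If $i\in I$, then $y_i$ leaves at most two possibilities for $z_i$, by (P2).
\item If $j\notin I$ and $\Gamma(j)$ contains some $i\in I$, then $z^l_j=z_j$ for all $l$. Hence $y''_{j,i}=\iota(z_j)\,y'_i$ with $y'_i\ne0$. This determines $\iota(z_j)$, and so leaves at most two possibilities for $z_j$.
\item By (P3), fewer than $\delta n$ places remain. Two distinct codewords cannot agree outside these places.
\end{enumerate}
So there are at most $2^n$ possible words $z$. By \eqref{eqCode}, $2^n<|S|/k$, which proves (ii).
\end{proof}

\end{document}
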